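# HIDING PRIVACY PREFERENCES IN MULTI-LAYER BLOCK MODELS WITH HETEROGENEOUS DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Personalized edge privacy lets each user choose how strongly her links are protected, but the released network may disclose that choice. We ask when a trusted publisher can honor all preferences and still release a network that asymptotically has the law of the raw one. An observer who knows the model, but not the raw edges, then cannot tell who asked for protection. We study block models with $n$ nodes, a fixed number of well-separated communities, $L\le n$ layers of at least large constant degree, and at least logarithmic total degree. For random memberships without degree correction, we give a necessary and sufficient condition for every preference profile. In particular, $k$ users can undetectably withhold all their edges, while the others use constant budgets, if and only if $k=o(n/\sqrt L)$. For fixed memberships with degree correction, we give a second necessary and sufficient condition, assuming $L\le\sqrt n$, edge probabilities $o(n^{-1/2})$ and bounded budgets. The lower bounds cover all mechanisms with pure edge privacy. The matching mechanisms are not claimed to run in polynomial time.

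## 1. Introduction

Social networks are routinely shared with third parties, and their users differ in how much privacy they want. Zhen, Xu and Wang (2024) address this by giving node $i$ a preference $f_i\in[0,1]$ and flipping each entry between $i$ and $j$ with probability $(1-f_if_j)/2$. They study community detection in the flipped multi-layer network after debiasing with the vector $f$. In their conclusion they point out that the preferences themselves may leak. This matters, because a request for strong protection can be as revealing as the links it protects.

The sensitivity of privacy demands has been studied for tabular data (Nissim, Vadhan and Xiao, 2014; Chaudhuri and Courtade, 2025). Another line of work asks private output to resemble real data. It includes efficient estimates and synthetic samples in fixed dimension (Smith, 2011; Awan and Cai, 2020), and private sampling (Raskhodnikova et al., 2021; Cheu and Nayak, 2024). For networks, Karwa and Slavković (2016) build synthetic graphs from noisy degrees, and Hehir, Slavković and Niu (2022) cluster uniformly flipped graphs. Liu, Bi and Li (2025) use held-out nodes to release a node-private subnetwork that asymptotically preserves the latent distribution. This second line of work uses a common budget and does not determine which preferences can be hidden.

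In this paper we require the entire release to be close, in Hellinger distance, to the network that would be published if nobody asked for privacy. Such a release hides all preferences at once. Moreover, every estimator and test keeps its non-private law asymptotically, without debiasing. Under the assumptions of Sections 2 and 5, we characterize when this is possible against two observers. The first knows the population parameters. The second also knows the community and degree parameter of every user. The answers differ sharply: with a bounded number of layers, any $o(n)$ users can opt out unnoticed by the first observer, whereas the second can notice a single one.

We borrow several ideas. Filling in unused data, and proving lower bounds through Bayes risks, come from sample amplification (Axelrod et al., 2020, 2024). Discarding data below a budget threshold is standard in personalized privacy (Jorgensen, Yu and Cormode, 2015; see also Cyffers and Ziani, 2026). We also use the extension theorem of Borgs et al. (2018). The main new steps are a masking argument for dependent, high-dimensional degree and block counts, and a product inequality valid for every private mechanism.

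Section 2 introduces the models, and Section 3 defines preference leakage. Section 4 presents the mechanisms, Section 5 states the main results, and Section 6 concludes. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Multi-layer block models

A network is a binary array $A=(A_{ijl})$ with $i,j\in[n]$ and $l\in[L]$, symmetric in $i,j$ and without loops. Given memberships $z\in[K]^n$, the entries with $i<j$ are independent with means
$$P_{ijl}=d_id_jB^{(l)}_{z_iz_j}.$$
Fix $K\ge2$ and $0<\kappa\le1/(4K)$. The symmetric matrices $B^{(l)}$ have entries in $\{0\}\cup[\kappa s,s]$, where $s\le1/2$. We measure separation by
$$\sum_{b,l}\big|B^{(l)}_{ab}-xB^{(l)}_{a'b}\big|\ge\kappa Ls\quad\text{for all }a\ne a'.\tag{2.1}$$
We consider two classes of laws.

- In $\mathcal P_1$, all $d_i=1$, the $z_i$ are i.i.d. with probabilities $\pi_a\ge2\kappa$, and (2.1) holds for $x=1$.
- In $\mathcal P_2$, both $z$ and $d\in[\kappa,1]^n$ are fixed, each community has at least $\kappa n$ nodes, and (2.1) holds for all $x\ge0$.

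The class $\mathcal P_2$ is a loop-free version of the degree-corrected model of Zhen, Xu and Wang. Mechanisms may use $K,\kappa,s$, but no other model parameter.

Write $D=nLs$ and $m=n^2s$ for the scales of a total degree and of the number of edges in a layer. Constants $c,C$ depend only on $K$ and $\kappa$, and $n$ is large. For variables $X,Y$ with mass functions $p,q$, put $H^2(X,Y)=\sum(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le H\le\sqrt{2\,\mathrm{TV}}$. An integer variable with mass proportional to $e^{-|x|/t}$ is denoted $\mathrm{Lap}(t)$. Random rounding is $\lfloor x\rceil=\lfloor x+U\rfloor$, with $U$ uniform on $[0,1)$. All such variables are drawn independently. Finally, $\mathrm{Err}$ is the fraction of misclassified nodes, minimized over renamings of the communities.

### 2.2 Differential privacy

**Definition 1.** A mechanism $\mathcal M$ is *$f$-private* if, whenever $A$ and $A'$ differ only in the edge $(i,j,l)$,
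$$\Pr\{\mathcal M(A)=y\}\le e^{\epsilon_{ij}}\Pr\{\mathcal M(A')=y\}\ \text{ for all }y,\qquad \epsilon_{ij}=\log\frac{1+f_if_j}{1-f_if_j}.$$

These are the budgets of personalized flipping. The inequality must hold for all networks, whether or not the model is correct. A user with $f_i=0$ opts out entirely. We order the nodes so that $f_1\le\dots\le f_n$, and set
$$d_f(A,A')=\sum_{i<j,\,l}f_if_j|A_{ijl}-A'_{ijl}|.$$

## 3. Preference Leakage in Multi-layer Networks

**Definition 2.** The *leakage* of a profile $f$ over a class $\mathcal P$ is
$$\mathcal L(f;\mathcal P)=\inf_{\mathcal M\ f\text{-private}}\ \sup_{\mathcal P}\ H\big(\mathcal M(A),A\big).$$

Consider a publisher who, as with flipping, releases the raw network when $f=\mathbf 1$. Let $\mathcal F$ be any set of profiles containing $\mathbf 1$. By the triangle inequality, the best achievable worst-case distance between releases under two profiles in $\mathcal F$ lies between $\sup_{\mathcal F}\mathcal L$ and $2\sup_{\mathcal F}\mathcal L$. So this publisher can hide the profile exactly when the leakage vanishes.

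Flipping does not hide it. The flipped degree of node $i$ has mean $\frac L2\sum_{j\ne i}(1-f_if_j)+O(D)$, which exposes $f_i$. Other flipping probabilities are also detectable.

**Lemma 1.** *Let $\max_if_i\le1-\kappa$ and $D\ge1$. If an $f$-private mechanism randomizes the entries independently, then $\sup_{\mathcal P}\mathrm{TV}(\mathcal M(A),A)\to1$ for both classes.*

To describe what general mechanisms can do, let
$$\delta_i(t)=\frac1n\#\{j\ne i:f_if_j<1/t\},\qquad\delta(t)=\frac1n\sum_i\delta_i(t),$$
and define
$$\Delta=1\wedge\inf_{t\ge1}\Big\{\delta(t)+\frac{t^2}m\Big\},\qquad\Delta_i=1\wedge\inf_{t\ge1}\Big\{\delta_i(t)+\frac{t^2}D\Big\},\qquad\Phi=\Big(\sum_i\Delta_i^2\Big)^{1/2}.$$
A count released with noise of scale $t$ can use the pairs with $f_if_j\ge1/t$. The first term in each infimum is the fraction of data lost, and the second is the relative variance added. Note that $\Delta_1\ge\dots\ge\Delta_n$.

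## 4. Proposed Method

### 4.1 Stable memberships

Let $n_0=\lceil\kappa n/2\rceil$ and $\bar f=f_{n_0}$, and call $V_0=\{n_0,\dots,n\}$ the *core*. A community with at least $\kappa n$ nodes has at least $\kappa n/2$ core nodes. Put $\Gamma_i=D\bar f\min(f_i,\bar f)$.

**Lemma 2.** *Let $D\ge C_0(L+\log n)$ for a large constant $C_0$. For each class there are a set $\mathcal H$ of networks and a membership map $z(\cdot)$ with the following properties.*

1. *With probability at least $1-n^{-10}$, $A\in\mathcal H$ and $z(A)$ equals the truth up to renaming.*
2. *On $\mathcal H$, total degrees are at most $2D$, and all communities of $z(A)$ have at least $\kappa n$ nodes.*
3. *For $A,A'\in\mathcal H$, after renaming, $\sum_i\Gamma_i1\{z_i(A)\ne z_i(A')\}\le Cd_f(A,A')$.*

Thus $\Gamma_i$ is the budget available for the membership of node $i$. By the next lemma, it suffices to design mechanisms on $\mathcal H$.

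**Lemma 3** (Borgs et al., 2018). *If $q(y\mid A)\le e^{\theta d_f(A,A')}q(y\mid A')$ on $\mathcal H$, then $q$ extends to all networks with $2\theta$ in place of $\theta$.*

Since $\epsilon_{ij}\ge2f_if_j$, the case $\theta=1$ gives an $f$-private mechanism.

Below, $C_1$ is a large constant, and the communities of $z(A)$ receive uniformly random names. *Randomized response at level $\lambda$* reports $a$ with probability proportional to $\exp(\lambda1\{a=z_i\})$.

### 4.2 Release with random memberships

**Algorithm 1** (defined on $\mathcal H$ with $z=z(A)$, and extended by Lemma 3). Choose $t\ge1$ with $\delta(t)+t^2/m\le2\Delta$. Let $V_1=\{i:f_i\bar f\ge1/t\}$ and $n_{\rm out}=n-|V_1|$. A pair in $V_1$ is *usable* if $f_if_j\ge1/t$.

1. *Sizes.* Let $\hat\pi$ be the community frequencies in a random half of $V_1$. For $a<K$, put
$$\tilde n_a=\#\{i\in V_1:z_i=a\}+\lfloor n_{\rm out}\hat\pi_a\rceil+\mathrm{Lap}(C_1t/D),$$
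and put $\tilde n_K=n-\sum_{a<K}\tilde n_a$. If a size is negative, use $(n,0,\dots,0)$.
2. *Memberships.* Draw $Z_i$ by randomized response at level $\lambda_i=\lfloor\Gamma_i/C_1\rfloor\wedge\lceil\log n\rceil$. Stratify the nodes by $(\lambda_i,1\{i\in V_1\})$. Draw $z^\circ$ uniformly among memberships with sizes $\tilde n$. Among memberships with the same community counts as $z^\circ$ in every stratum, draw $\hat z$ uniformly from those closest to $Z$ in Hamming distance.
3. *Counts.* Mark each pair with probability $1/2$. For $a\le b$, let $N_{ab}$ count the usable pairs of type $\{a,b\}$ under $z$, and let $\hat N_{ab}$ count all pairs of that type under $\hat z$. Let $M_{abl}$ count the layer-$l$ edges on the usable pairs of that type, and $M'_{abl}$ the marked ones among them. Put
$$\tilde M_{abl}=M_{abl}+\big\lfloor2M'_{abl}(\hat N_{ab}/N_{ab}-1)\big\rceil+\mathrm{Lap}(C_1t).$$
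4. *Output.* Replace $\tilde M_{abl}$ by zero if it is below $\kappa s\hat N_{ab}/2$, and cap it at $\hat N_{ab}$. Place that many layer-$l$ edges uniformly in block $\{a,b\}$ of $\hat z$.

### 4.3 Release with degree correction

Now the law of every degree must be preserved as well. The algorithm converts the data to the Poisson model of Karrer and Newman (2011), in which degrees and block counts are sufficient.

Choose $t_i\ge1$ with $\delta_i(t_i)+t_i^2/D\le2\Delta_i$. Then replace $t_i$ by $t_i\vee t_{n_0}$, and put $t_0=\max_it_i$. Nodes in $V_1=\{i:f_i\bar f\ge1/t_{n_0}\}$ are *inner*, and the other $n_{\rm out}$ nodes are *outer*.

**Algorithm 2.** Release memberships by randomized response at levels $\Gamma_i/C_1$, extended by Lemma 3, and use them from here on. If a community has fewer than $\kappa n$ nodes, output the empty network. Otherwise divide the nodes into three groups, splitting the core of each community evenly. The pairs of groups $(I,I')$, with $I=I'$ allowed, cut the network into six pieces. Replace these one at a time as follows, always working on the current network.

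1. *Pilot.* Let $R$ be the core part of a group other than $I$ and $I'$, with communities $R_a$. For $i\in I\cup I'$ and $a\le b$, put
$$x_i=\sum_{j\in R,\,l}A_{ijl}+\mathrm{Lap}\Big(\frac{C_1}{f_i\bar f}\Big),\qquad y_{abl}=y_{bal}=\sum_{i\in R_a,\,j\in R_b}A_{ijl}+\mathrm{Lap}\Big(\frac{C_1}{\bar f^2}\Big).$$
Leave block $(a,b,l)$ empty if $y_{abl}$ is below half of its smallest possible nonzero mean. Elsewhere, let $\hat P_{ijl}$ be $x_ix_jy_{z_iz_jl}/(y_{z_i}y_{z_j})$ truncated to $[0,s]$, where $y_a=\sum_{b,l}y_{abl}$. Use zero if the ratio is undefined.
2. *Working array on $I\times I'\times[L]$.* Replace each edge by $g\ge1$ units with probability $(1-s)s^{g-1}$. If $I\ne I'$, put $\theta=1-s$. If $I=I'$, orient each unit at random and put $\theta=(1-s)/2$. Two kinds of entries are *artificial*. Those with both ends outer are drawn as $\mathrm{Poi}(\theta\hat P_{ijl})$, and inner diagonal entries are drawn as $\mathrm{Poi}(s)$.
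3. *Noisy statistic.* Let $T$ map an array to its row sums, column sums and block-layer counts. The row or column sum of node $i$ *reads* a real entry if the other end $j$ is inner and $f_if_j\ge1/t_i$. A count reads a real entry if both ends do. Artificial entries are always read. Let $T'_k$ be the sum of the entries read by coordinate $k$, and put
$$\tilde T_k=T'_k+\lfloor\mu_k(\hat P)\rceil+\mathrm{Lap}(C_1t_k),\qquad\mu_k(P)=T_k(\theta P)-\mathbb E_PT'_k.$$
Here $t_k=t_i$ for node $i$ and $t_k=t_0$ for counts. The expectation is computed as if $\hat P=P$, so $\mu_k$ is a known affine function.
4. *Balancing.* The row sums of each community must add up to the corresponding counts, and likewise the column sums. Enforce each constraint by spreading its discrepancy equally over the community's core nodes on that side. The remainder goes to a uniformly random subset of them.
5. *Output.* Create the prescribed number of units of each type $(a,b,l)$. Assign their ends uniformly at random, subject to the row and column sums. If a coordinate is negative, create none. Output an edge wherever a unit joins two distinct nodes. Output each remaining edge independently with probability $\phi(\hat P_{ijl})$, where $\phi(p)=1-(1-p)e^{(1-s)p}$.

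## 5. Theory

**Assumption 1.** $L\le n$ and $D\ge C_0(L+\log n)$.

**Assumption 2.** $\max_if_i\le1-\kappa$.

Assumption 1 allows each layer to have bounded degree. Assumption 2 says that the budgets are bounded. It is used only in lower bounds.

**Theorem 1.** *Under Assumption 1, the following hold for every $f\in[0,1]^n$.*

1. *$\mathcal L(f;\mathcal P_1)\le C\sqrt L\,\Delta$. If $\sqrt L\,\Delta$ is below a small constant $c_0$, Algorithm 1 is $f$-private and attains this bound, and its output $Y$ satisfies*
$$\mathbb E\,\mathrm{Err}\big(z(Y),z\big)\le C\Big\{\frac1n\sum_ie^{-c\Gamma_i}+\sqrt{\frac{\log n}n}+\sqrt L\,\Delta\Big\}.$$
2. *If Assumption 2 holds or $\Delta\ge8/m$, then $\mathcal L(f;\mathcal P_1)\ge c\min(1,\sqrt L\,\Delta)$.*
3. *For any sequence of profiles, $\mathcal L(f;\mathcal P_1)\to0$ if and only if $\sqrt L\,\Delta\to0$. If $\sqrt L\,\Delta\to\infty$, every $f$-private mechanism has $\sup_{\mathcal P_1}\mathrm{TV}(\mathcal M(A),A)\to1$.*

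The error bound shows that the release is more than a fresh sample from the model. Most users keep their true community whenever most $\Gamma_i$ diverge.

**Theorem 2.** *Under Assumption 1, the following hold for every $f\in[0,1]^n$.*

1. *If $L\le\sqrt n$, then $\mathcal L(f;\mathcal P_2)\le C(\Phi+s\sqrt n)$. If also $\Phi+s\sqrt n\le c_0$, Algorithm 2 is $f$-private and attains this bound.*
2. *If Assumption 2 holds or $\Phi\ge16\sqrt n/D$, then $\mathcal L(f;\mathcal P_2)\ge c\min(1,\Phi)$.*
3. *Suppose that $L\le\sqrt n$ and $s\sqrt n\to0$, and that either Assumption 2 holds or $D/\sqrt n\to\infty$. Then $\mathcal L(f;\mathcal P_2)\to0$ if and only if $\Phi\to0$.*

In Theorem 2 the preferences may depend arbitrarily on $z$ and $d$. By Lemma 2, vanishing leakage also implies exact recovery of all memberships from the release. Since $\Phi\ge\sqrt n/D$, the bounds in parts 1 and 2 have the same order when $nLs^2=O(1)$ and $\Phi\le1$.

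Evaluating $\Delta$ and $\Phi$ gives the following thresholds.

**Corollary 1.** *Let Assumptions 1 and 2 hold. For $\mathcal P_2$, also let $L\le\sqrt n$ and $s\sqrt n\to0$.*

1. *Suppose all $\epsilon_{ij}\asymp\epsilon$. The leakage vanishes over $\mathcal P_1$ if and only if $m\epsilon^2\gg\sqrt L$, and over $\mathcal P_2$ if and only if $D\epsilon^2\gg\sqrt n$.*
2. *Suppose $k=\beta n\in[2,n/2]$ users have $f_i=\alpha\le1/2$, and the others have $f_i=1/2$. Then*
$$\Delta\asymp\min\Big\{\beta+\frac1m,\ \beta^2+\frac1{m\alpha^2},\ \frac1{m\alpha^4}\Big\}.$$
*For $\alpha=0$, the leakage over $\mathcal P_1$ vanishes if and only if $k\ll n/\sqrt L$. For $k\ll\sqrt n\ll D$, the leakage over $\mathcal P_2$ vanishes if and only if $D\alpha^2\gg\sqrt k$.*

For equal budgets, the consistency theorem of Zhen, Xu and Wang requires $nLs^2\epsilon^2\gg\log n$. In the range of Corollary 1 for $\mathcal P_2$, this implies $D\epsilon^2\gg\sqrt n$. So in that range, wherever their theorem gives consistent clustering, a trusted publisher can preserve the entire law of the network with the same budgets.

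## 6. Conclusions

Within the stated ranges, the possibility of hiding privacy preferences is governed by $\sqrt L\,\Delta$ for random memberships and by $\Phi$ for fixed, degree-corrected nodes. The results have three limitations. First, edge privacy holds for every input, but the preferences are hidden only under the model, and only from observers who do not hold raw edges. Second, the publisher must be trusted, and we give no efficient implementation of Lemmas 2 and 3. Third, Theorem 2 is not shown to be sharp for dense layers or for $L>\sqrt n$.

## Appendix

A quantity is *negligible* if it is $O(n^{-a})$ for every fixed $a$, uniformly over the parameters.

### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** The mean of an output entry is affine in the input entry, with slope at most $\tanh(\epsilon_{ij}/2)=f_if_j\le1-\kappa$ in absolute value. Compare $B^{(l)}_{ab}=s1\{a\ne b\}$ with half of it. The expected raw edge totals differ by some $G\asymp nD$, and the released totals by at most $(1-\kappa)G$. So under one of the two laws, the raw and released totals differ in mean by at least $\kappa G/2$. By the Efron–Stein inequality, each total has variance at most its mean plus $CnD^2$. Chebyshev's inequality concludes the proof. ∎

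**Proof of Lemma 2.** Put $\gamma_1=\kappa^5/4$ and $\gamma=\kappa\gamma_1/8$. For two memberships $z,z'$ and an array $X$, let
$$R_i(X)=\Big(\sum_{j\in V_0:\,z_j=b,\,z'_j=b'}X_{ijl}\Big)_{b,b',l}.$$
Call $A$ *typical* for $(z,P)$ if its degrees are at most $2D$ and
$$\sum_{i\in S}\|R_i(A-P)\|_1\le\gamma|S|D\quad\text{for all }z'\text{ and all }S\supseteq\{j\in V_0:z_j\ne z_j'\}.\tag{A.1}$$
Let $\mathcal H$ consist of the networks typical for some parameter of the class whose communities have at least $\kappa n$ nodes. Let $z(A)$ be the membership of one such parameter, and define it arbitrarily outside $\mathcal H$.

For $|S|=k$, there are at most $(nK)^k$ choices of $S$ and $z'|_{V_0}$, and at most $2^{K^2Lk}$ sign patterns in (A.1). By Bernstein's inequality, each centered signed sum exceeds $\gamma kD/2$ with probability at most $e^{-ckD}$. The missing diagonal contributes at most $kD/n$. So $A$ is typical for the truth with the required probability.

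Now let $A$ and $A'$ be typical for $(z,P)$ and $(z',P')$. For $U\supseteq V_0$, put $S_U=\{i\in U:z_i\ne z_i'\}$ and $h(U)=\sum_{i\in U,j\in V_0,l}|A_{ijl}-A'_{ijl}|$. We claim that one renaming gives
$$|S_U|D\le Ch(U)\quad\text{for all }U\supseteq V_0.\tag{A.2}$$
This is trivial if $h(V_0)\ge\gamma nD$, so assume otherwise.

Call $i$ *close* if $\|R_i(P-P')\|_1<\gamma_1D$. By (A.1) with $S=V_0$, at most $3\gamma n/\gamma_1<\kappa n/2$ core nodes are not close. Hence every community of $z$ and of $z'$ contains a close node.

Suppose $i,i'$ are close and $z'_i=z'_{i'}$. Then $R_i(P')=xR_{i'}(P')$ with $x=d_i'/d'_{i'}\le1/\kappa$, so $\|R_i(P)-xR_{i'}(P)\|_1<\kappa^4D/2$. By (2.1) this forces $z_i=z_{i'}$. The converse holds by symmetry. We may therefore rename so that $z$ and $z'$ agree on all close nodes. Then (A.1) with $S=S_U$ gives $\gamma_1|S_U|D\le h(U)+2\gamma|S_U|D$, proving (A.2).

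Taking $A=A'$ and $U=[n]$ shows that $z(A)$ is unique up to renaming, which gives part 1. Part 2 holds by definition. For part 3, take $U=\{i:f_i\ge u\}$ in (A.2), integrate over $0<u\le\bar f$, and use $f_j\ge\bar f$ on $V_0$. ∎

**Proof of Lemma 3.** The function $\min_{A'\in\mathcal H}e^{\theta d_f(A,A')}q(y\mid A')$ equals $q$ on $\mathcal H$ and satisfies the hypothesis everywhere. Normalizing it at most doubles $\theta$. ∎

### A.2 Masking small perturbations

Given scales $\sigma_k$, write $\langle x,y\rangle_\sigma=\sum_kx_ky_k/\sigma_k^2$. A vector on a coset of a lattice $\Lambda\subseteq\mathbb Z^r$ is *$\sigma$-smooth* if its law is, up to negligible total variation, a mixture of laws on that coset proportional to $\exp(-\|x-w\|_\sigma^2/2)$, with real centers $w$.

**Lemma 4.** *Let $X$ have at most $n^2$ coordinates, with means in $[n^{1/3},n^3]$, and let $1\le\sigma_k^2\le\mathbb EX_k/20$. In each case below, $X$ is $\sigma$-smooth on the integer vectors satisfying its sum constraints.*

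1. *$X$ consists of independent Poisson variables and multinomial vectors.*
2. *$X$ consists of independent Poisson variables and boundedly many conditionally independent multinomial vectors, whose numbers of trials are sums of those Poisson variables.*

**Proof.** For $\sigma^2\le\mu/10$, define
$$\nu(w)=\frac1{2\pi}\int_{-\pi}^\pi\exp\{\mu(e^{\mathrm i\omega}-1)+\sigma^2\omega^2/2-\mathrm i\omega w\}\,d\omega.$$
At the integers, the convolution of $\nu$ with the $N(0,\sigma^2)$ density equals the $\mathrm{Poi}(\mu)$ mass function.

The integrand has modulus at most $e^{-\mu\omega^2/10}$. Discard $|\omega|>\mu^{-2/5}$, expand $\exp\{\mu(e^{\mathrm i\omega}-1-\mathrm i\omega+\omega^2/2)\}$ to a high fixed order, and integrate term by term. With $\bar\sigma^2=\mu-\sigma^2$ and $u=(w-\mu)/\bar\sigma$, this gives, uniformly in $w$,
$$\nu(w)=\frac{e^{-u^2/2}}{\sqrt{2\pi}\,\bar\sigma}\{1+\mu^{-1/2}Q(u)\}+O(\mu^{-a}).$$
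Here $Q$ is a real polynomial whose degree and coefficients are bounded in terms of $a$. The main term is positive for $|u|\le\log\mu$ and is $O(\mu^{-a})$ elsewhere. Keeping only its part on $|u|\le\log\mu$ gives a positive Gaussian mixture within $O(\mu^{-a})$ of the Poisson mass at each integer. Both have exponentially small mass on $|x-\mu|>\mu$. So the $\ell_1$ error is $O(\mu^{1-a})$.

The multinomial mass function with $M$ trials and probabilities $u_i$ equals
$$1\Big\{\sum_ix_i=M\Big\}\int_0^\infty\prod_i\frac{(yu_i)^{x_i}e^{-yu_i}}{x_i!}\,dy.$$
In this representation, $y$ has the $\mathrm{Gamma}(M+1)$ law given $M$. Restricting $y$ to $[\mathbb EM/2,2\mathbb EM]$ therefore loses negligible mass. Now replace every Poisson factor by its Gaussian mixture. With boundedly many variables $y$, the domain of integration has polynomial volume, so the error stays negligible. Finally, a product of polynomially many smooth laws is smooth. ∎

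Call $\xi$ *$(v,\tau)$-regular* if $\mathbb E(\xi_k-\mathbb E\xi_k)^4\le v_k^2$ for all $k$, and
$$\mathbb Ee^{\lambda\cdot(\xi-\mathbb E\xi)}\le\exp\Big(\sum_kv_k\lambda_k^2\Big)\quad\text{for }\|\lambda\|_\infty\le1/\tau.$$
We use three elementary facts.

- $\mathrm{Lap}(t)$ is $(Ct^2,2t)$-regular for every $t>0$, because its moment generating function is at most $(1-t^2\lambda^2)^{-1}$. Random rounding is regular with $v=1$.
- A sum of independent 0/1 vectors, each with at most three nonzero coordinates, is regular with $v_k=C(1+\mathbb E\xi_k)$ and $\tau=1$. So is a Poisson sum of such vectors. Both follow from $\log\mathbb Ee^{\lambda\cdot(u-\mathbb Eu)}\le\mathbb E(e^{\lambda\cdot u}-1-\lambda\cdot u)$.
- By Hölder's and Minkowski's inequalities, adding or subtracting boundedly many regular vectors changes only the constants, even if they are dependent.

**Lemma 5.** *Let $X$ be $\sigma$-smooth for $\Lambda$, and independent of $U$ and $V$. The following hold up to negligible terms.*

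1. *If $U,V$ lie in a common coset of $\Lambda$ and are $(v,\tau)$-regular with $\tau\le\min_k\sigma_k/2$, then*
$$H^2(X+U,X+V)\le C\Big\{\|\mathbb EU-\mathbb EV\|_\sigma^2+\sum_kv_k^2/\sigma_k^4\Big\}.$$
2. *If $U,V$ are compound Poisson, with finitely supported jump measures on $\Lambda$ whose difference is $\nu$, then*
$$H^2(X+U,X+V)\le\iint\big(e^{\langle h,h'\rangle_\sigma}-1\big)\,\nu(dh)\,\nu(dh').$$

**Proof.** By convexity of $H^2$, we may assume that $X$ has a single lattice Gaussian law $p$. Rescale so that all $\sigma_k=1$. Completing the square gives the lattice form of the usual second-moment identity (Ingster and Suslina, 2003):
$$\sum_xp(x-h)p(x-h')/p(x)=e^{h\cdot h'},\qquad h,h'\in\Lambda.\tag{A.3}$$

For part 1, first compare $X+\xi$ with $X$, where $\xi\in\Lambda$ is regular with mean $b$. We may assume that $\varrho^2=\|b\|^2+\sum v_k^2$ is small. Let $\zeta=\xi-b$ and $F=\{\|\zeta\|_\infty\le1\}$. The fourth moments give $\Pr(F^c)\le\varrho^2$.

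Put $q(x)=\mathbb E\{1_Fp(x-\xi)\}$. Apply (A.3), and integrate out one copy of $\xi$ by regularity, to get
$$\sum q^2/p\le e^{3\|b\|^2}\,\mathbb E\Big[1_F\exp\Big(b\cdot\zeta+2\sum_kv_k\zeta_k^2\Big)\Big].$$
On $F$ we have $\exp(2v_k\zeta_k^2)\le\cosh(\sqrt{8v_k}\,\zeta_k)$. Expand the hyperbolic cosines and use regularity with $\lambda_k=b_k\pm\sqrt{8v_k}$. This gives $\sum q^2/p\le e^{16\varrho^2}$, and hence $\sum(q-p)^2/p\le C\varrho^2$. Restoring the mass on $F^c$ yields $H^2(X+\xi,X)\le C\varrho^2$.

Now take $U$, $V$ and a copy $V'$ of $V$ to be independent. Compare $X+U+V-V'$ with $X+V$ given $V$, and with $X+U$ given $U$. The triangle inequality proves part 1.

For part 2, interpolate the jump measures linearly, and let $p_u$, $0\le u\le1$, be the resulting law of the sum. Then $p_u$ and $\partial_up_u$ are the convolutions of one probability measure with $p$ and with $\int\{p(\cdot-h)-p\}\nu(dh)$, respectively. By Cauchy–Schwarz and (A.3), $\sum(\partial_up_u)^2/p_u$ is at most the stated double integral. Integrating $\|\partial_u\sqrt{p_u}\|_2$ over $u$ completes the proof. ∎

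### A.3 Proof of Theorem 1, part 1

We may assume $\sqrt L\,\Delta\le c_0$. Then $\bar f^2\ge1/t$, since otherwise $\delta(t)\ge c$. So $V_0\subseteq V_1$, all core pairs are usable, $N_{ab}\ge cn^2$, and $\Gamma_i\ge D/t$ on $V_1$. Every node outside $V_1$ has $\delta_i(t)\ge c$, so $n_{\rm out}\le C\Delta n$.

*Privacy.* Take $A,A'\in\mathcal H$ and align their names as in Lemma 2. Fix the random half, the marks and the rounding variables. Suppose that $r$ memberships in $V_1$ and $h$ usable entries differ. Then $h+rD\le Ct\,d_f(A,A')$.

Before noise is added, the sizes change by at most $Cr$. In $\ell_1$, the arrays $M$ and $M'$ change by at most $h+4rD$. Each ratio $\hat N_{ab}/N_{ab}$ is bounded and changes by at most $Cr/n$, while $\|M'\|_1\le nD$. Rounding adds at most $h$ if $r=0$, and at most $K^2L\le CD$ otherwise. So the counts change by at most $C(h+rD)$.

Steps 1 and 3 therefore have privacy loss at most $Cd_f/C_1$. So does step 2, by Lemma 2. For large $C_1$, Lemma 3 gives $f$-privacy.

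*Law of the memberships.* By Lemma 2, we may run the algorithm with the true $z$, at a cost $Cn^{-5}\le\Delta$ in $H$. Condition on the random half of $V_1$ and its memberships. The sizes in the other half are smooth with $\sigma^2=cn$. Apply Lemma 5(1), with $U$ the rounded imputation plus noise and $V$ the true sizes outside $V_1$. Here $v=C(n_{\rm out}+t^2/D^2)$, and the squared difference of means has expectation at most $Cn_{\rm out}^2/n$. Since $nD^2\ge m$, the law of $\tilde n$ is within $C\Delta$ of that of the true sizes $n(z)$.

The joint law of $(z,Z,\tilde n)$ is invariant under permutations within strata. So $\hat z$ is uniform given its stratum counts, which are those of $z^\circ$. Hence $\hat z$ is uniform given $\tilde n$, and $H(\hat z,z)\le C\Delta$.

*Law of the counts.* We have $\mathbb E\|\tilde n-n(z)\|^2\le C(n_{\rm out}^2+t^2/D^2)\le Cn^2\Delta^2$. At most $C\Delta n^2$ pairs are not usable. So $\varrho=n^{-2}\max|\hat N_{ab}-N_{ab}|$ satisfies $\mathbb E\varrho^2\le C\Delta^2$.

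Condition on $(z,\hat z)$. We claim that the counts are within squared distance $CL(\varrho^2+\Delta^2)$ of independent $\mathrm{Bin}(\hat N_{ab},B^{(l)}_{ab})$ variables. We may assume that $\varrho$ is small. Except with negligible probability, step 4 then removes the noise in zero blocks and leaves these binomials unchanged.

In nonzero blocks, condition further on the marks and the marked entries. If $\hat N_{ab}\ge N_{ab}$, let $X$ count the unmarked usable edges, let $U$ be the imputation plus noise, and let $V\sim\mathrm{Bin}(\hat N_{ab}-N_{ab},B^{(l)}_{ab})$. Otherwise, move $N_{ab}-\hat N_{ab}$ unmarked pairs from $X$ to $U$, and let $V=0$. In both cases $M'+X+U$ is released, and $M'+X+V$ has the target law.

Except for a negligible set of marks, $X$ is smooth with $\sigma^2=cm$. Regularity holds with $v=C(t^2+\varrho m)$. The difference of means is $(\hat N_{ab}-N_{ab})(2M'_{abl}/N_{ab}-B^{(l)}_{ab})$, whose second moment is at most $C\varrho^2m$. Lemma 5(1) proves the claim. Given the counts, edges are uniformly placed under the model, so
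$$H\big((\hat z,Y),(z,A)\big)\le C\sqrt L\,\Delta.$$

*Accuracy.* By the last display and Lemma 2, $z(Y)=\hat z$ up to renaming, except with probability $C\sqrt L\,\Delta$. Also $\Pr(Z_i\ne z_i)\le C(e^{-c\Gamma_i}+1/n)$. The Hamming distance from $\hat z$ to $Z$ is half the $\ell_1$ distance between the stratum counts of $z^\circ$ and $Z$. There are $O(\log n)$ strata, so the stratum counts of $z^\circ$ and $z$ differ in expected $\ell_1$ distance by at most $C(\sqrt{n\log n}+n\Delta)$. The error bound follows. ∎

### A.4 Proof of Theorem 2, part 1

We may assume $\Psi=\Phi+s\sqrt n\le c_0$, so that $D\ge\sqrt n$. Put $\rho=\Psi/\sqrt n$ and $\rho_i=\Delta_i+\rho$. Then $\rho\ge\max(s,1/n,1/D)$, $\sum\rho_i^2\le4\Psi^2$, and $\Delta_{n_0}\le C\rho$ by monotonicity. Since $\delta_i(t_i)$ is small, $f_i\bar f\ge1/t_i$ for all $i$, and so $V_0\subseteq V_1$. Using $L\le\sqrt n$ in the last step,
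$$n_{\rm out}\le C\rho n,\qquad t_i^2\le C\rho_iD,\qquad t_0^2\le C\Psi D\le C\rho m.$$
Put $(v_k,\sigma_k^2)=(\rho_iD,cD)$ for a coordinate of node $i$, and $(\rho m,cm)$ for a count. The entries that coordinate $k$ does not read have total mean at most $Cv_k$. Since $Lm=nD$,
$$\sum_kv_k\le C\rho nD,\qquad\sum_k\Big(\frac{v_k^2}{D\sigma_k^2}+\frac{v_k^2}{\sigma_k^4}\Big)\le C\Psi^2.\tag{A.4}$$

*Privacy.* The memberships cost at most $Cd_f/C_1$. A raw entry $(i,j,l)$ affects boundedly many later coordinates, each with noise scale at least $C_1/(f_if_j)$. Its multiplicity $g$ has geometric tails. So its likelihood ratio in step 3 lies between the two values $\mathbb Ee^{\pm3gf_if_j/C_1}$, which are $\exp\{O(f_if_j/C_1)\}$. Composition gives $f$-privacy for large $C_1$.

*Reduction to one piece.* We have $\Gamma_i\ge D/t_0\ge\sqrt D$, so the memberships are exact except with probability $2n^{-10}$. By the triangle and data processing inequalities, it suffices to show that replacing one piece of a raw network costs at most $C\Psi$.

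The pilot is independent of that piece. It identifies the zero blocks except with negligible probability, and we drop them. The variables $x_i$, $y_a$ and the remaining $y_{abl}$ have means of order $D$, $Lm$ and $m$, and relative variances at most $C/D$. Substituting their means in the pilot formula gives $P_{ijl}\{1+O(1/n)\}$. Because of the truncation,
$$\mathbb E(\hat P_{ijl}-P_{ijl})^2\le Cs^2/D.\tag{A.5}$$
We may therefore draw the outer–outer entries from $\mathrm{Poi}(\theta P)$, at squared cost $Cn_{\rm out}^2Ls/D\le C\Psi^2$. From now on we condition on the pilot and average at the end.

*Poisson decomposition.* An inflated Bernoulli($p$) entry has generating function $(1-p)(1-rx)/(1-sx)$, where $r=(s-p)/(1-p)$. It is thus compound Poisson, with clusters of size $g$ at rate $(s^g-r^g)/g$. Note that $0\le s-r-(1-s)p\le2s^2$.

Hence the working array is $N+J$, where $N$ has independent $\mathrm{Poi}(\theta P_{ijl})$ entries, including the diagonal, and $J$ is independent of $N$. On real entries, $J$ has clusters of size $g$ at rate at most $2s^{g\vee2}$. On the diagonal it is Poisson with mean at most $s$. Since $\sum_gs^{g\vee2}g^4e^{3g}\le Cs^2$, the vector of read sums of $J$ is $(Cv,1)$-regular.

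The absolute coefficients of $\mu_k$ sum to at most $Cv_k/s$. So (A.5) gives
$$\mathbb E\{\mu_k(\hat P)-\mu_k(P)\}^2\le Cv_k^2/D.\tag{A.6}$$

If step 5 is applied to $T(N)$, its random assignment reproduces the law of $N$. Since $|\phi'|\le Cs$ on $[0,s]$, the output entries are then independent with means $P+O(s|\hat P-P|)$. By (A.5), their squared distance from the raw piece is at most $Cn^2Ls^3/D=Cns^2$. It remains to show that the balanced $\tilde T$ is within $C\Psi$ of $T(N)$.

*Step (a): outer coordinates.* Condition on the outer–outer entries. The outer coordinates of $\tilde T$ and of $T(N)$ are then independent of the other coordinates of $\tilde T$. The real entries of $N$ that they read give independent Poisson sums with means at least $cD$. By Lemmas 4 and 5(1), (A.4) and (A.6), we may replace the outer coordinates of $\tilde T$ by those of $T(N)$, at cost $C\Psi$.

*Step (b): a smooth component.* Let $\Lambda$ be the lattice of balanced integer vectors that vanish on the outer coordinates. Entries in the rectangles $(I\cap V_1)\times(I'\cap V_0)$ and $(I\cap V_0)\times(I'\cap V_1)$ are read by all their coordinates. Split off independent parts $N^{(1)},N^{(2)}$ of $N$, with half the intensity on these rectangles. Given the counts, their row and column sums are independent multinomials. By Lemma 4(2), the pair $(T(N^{(1)}),T(N^{(2)}))$ is smooth.

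We claim that $X=T(N^{(1)})+T(N^{(2)})$ is smooth on $\Lambda$, after decreasing the constant in $\sigma$. The addition map $\Pi$ is onto $\Lambda$. It has the following real right inverse. Give the rows and counts to the first rectangle, spread the required column totals evenly over the core, and give the remaining column vector to the second rectangle. This inverse is bounded in $\|\cdot\|_\sigma$, because $(\sum_l\zeta_l)^2/(nD)\le\sum_l\zeta_l^2/m$. The kernel of $\Pi$ is spanned by lattice vectors of $\sigma$-norm $O(D^{-1/2})$.

We use Lemma 3.3 of Micciancio and Regev (2007) together with Poisson summation. If a lattice of rank $r$ is spanned by vectors of length at most $\{\log(2r(1+1/\varepsilon))\}^{-1/2}$, then $\sum_xe^{-\|x-w\|^2/2}$ is constant up to a factor $1\pm\varepsilon$ as $w$ ranges over its span.

So the sum of a Gaussian over the fibre $\Pi x=y$ is, up to negligible relative error, proportional to $e^{-Q(y-\Pi w)/2}$. Here $Q(y)=\min_{\Pi x=y}\|x\|_\sigma^2\le C\|y\|_\sigma^2$, the minimum being over real $x$. Such a function is a positive mixture of translates of $e^{-C\|y\|_\sigma^2}$. This proves the claim.

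*Step (c): entries read by one end only.* Consider an inner–inner entry read by its row $i$ but not by its column $j$. Neither end is in the core. Each of its units adds $e_i+e_j+e_{abl}$ to $T(N)$. For a uniformly random core row $r$ in community $a$, write this jump as $h_1+h_2$, where
$$h_1=e_i-e_r,\qquad h_2=e_r+e_j+e_{abl}.$$
Replace the Poisson stream of these jumps by two independent streams of the same rate, with jumps $h_1$ and $h_2$. Treat entries read only by their column symmetrically.

The difference $\nu$ of the jump measures has mean zero and total variation at most $C\rho nD$. Its second moment matrix is a sum of terms $h_1h_2^\top+h_2h_1^\top$ weighted by their rates. The entries of this matrix satisfy the following bounds:

- diagonal entries occur only at core nodes and are $O(\rho D)$;
- other node–node entries are $O(D/n)$;
- node–count entries are $O(m/n)$, and count–count entries vanish;
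- the absolute values sum to $O(\rho nD)$.

Hence $\iint\langle h,h'\rangle_\sigma^2\,d\nu\,d\nu\le C(n\rho^2+\rho)$. Also $|\langle h,h'\rangle_\sigma|\le C/D$ and $\int|\langle h,h'\rangle_\sigma|\,|\nu|(dh')\le C$. So the terms of order three and higher contribute at most $C\rho n/D$. By Lemma 5(2), the replacement has squared cost at most $C\Psi^2$.

*Step (d): the remaining perturbations.* Condition on the fully read entries of $N$ other than $N^{(1)}$ and $N^{(2)}$, on the outer coordinates, and on the total that each inner row or column reads alone. Let $W$ be their combined contribution. It has the same law in both statistics. The released and ideal statistics are now
$$X+W+U_0+S\qquad\text{and}\qquad X+W+U_1+S'.$$
Here $U_0$ consists of the read part of $J$, the rounded imputation and the noise, and $S$ is the balancing correction. The vector $U_1$ consists of the unread contributions, and $S'$ of the terms $\pm e_r$.

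Except with negligible probability, each outer total of real entries is at most twice its mean, and there are at most $C\rho nD$ jumps of type $h_1$. Given these totals, the units are allocated independently. So $U_0$, $U_1$ and $S'$ are $(Cv,Ct_0)$-regular.

The correction $S$ is regular as well. Each discrepancy is a constant plus a signed sum of coordinates of $U_0$, and it is divided among at least $cn$ nodes. By Cauchy–Schwarz and Minkowski's inequality, this contributes $C\sum_kv_k/n\le C\rho D$ to each regularity parameter. The indicators of a uniformly random subset are negatively associated (Joag-Dev and Proschan, 1983), so the remainder contributes a constant.

It remains to compare the means. Let $\mathcal B$ be the linear map that balances a real vector by equal spreading. It fixes balanced vectors. It annihilates $\mathbb ES'$, which is supported on the core and constant within each community on each side. So the difference of the two conditional means is $\mathcal B(\mathbb EU_0-\mathbb EU_1)$.

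Now $\mathbb EU_0-\mathbb EU_1$ equals $\mu(\hat P)-\mu(P)$ plus a shift caused by conditioning on the outer totals. Those totals have relative variance at most $C/D$, so the shift obeys the bound (A.6). By (A.4), applying $\mathcal B$ preserves this bound. Lemma 5(1) and (A.4) now give squared cost at most $C\Psi^2$. ∎

### A.5 Lower bounds

Consider independent entries that include disjoint groups indexed by $k$. Group $k$ has $N_k$ Bernoulli entries with common log-odds $\eta_k$, where $N_ks\asymp\sigma^2\to\infty$. All other entries have fixed laws. Let the $\eta_k$ be independent and uniform on intervals corresponding to means $[p_k,2p_k]$, where $s/8\le p_k\le s/2$.

Suppose that a fraction $\delta_k$ of group $k$ is *protected*, meaning that its budgets are at most $C/t_k$, with $t_k\ge1$. Put $\gamma_k=\min(\delta_k,t_k^2/\sigma^2)$. For a small constant $\omega$, let $g_k=\exp(\mathrm i\omega\sigma\eta_k)$. Let $\hat g_k$ be its posterior mean given the raw data, and let $r_k=\mathbb E|\hat g_k-g_k|^2$.

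**Lemma 6.** *For every private output $Y$, all functions $a_k$ with $|a_k|\le1$, and all $w_k\in[0,1]$,*
$$\mathbb E\exp\Big\{\sum_kw_k\big(|\hat g_k-g_k|^2-r_k\big)\Big\}\le\exp\Big(C\sum_kw_k^2\Big),$$
$$\mathbb E\exp\Big\{-\sum_kw_k\big(|a_k(Y)-g_k|^2-r_k\big)\Big\}\le\exp\Big(C\sum_kw_k^2-c\sum_kw_k\gamma_k\Big).$$

**Proof.** The first bound is Hoeffding's lemma. For the second, begin with one group and drop its index.

*The posterior mean moves with the data.* Given the group total $T$, the posterior is proportional to $e^{\eta T-V(\eta)}$ on the prior interval $\mathcal I$, where $V''\asymp\sigma^2$. For real $T\in V'(\mathcal I)$, its mode lies in $\mathcal I$. Comparison with Gaussian densities shows that its variance is of order $\sigma^{-2}$ and its third absolute central moment is $O(\sigma^{-3})$. With $\bar\eta$ the posterior mean,
$$\hat g'(T)=e^{\mathrm i\omega\sigma\bar\eta}\{\mathrm i\omega\sigma\,\mathrm{Var}(\eta\mid T)+O(\omega^2/\sigma)\},\qquad\bar\eta'(T)=O(\sigma^{-2}).$$
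So for small $\omega$,
$$|\hat g(T+j)-\hat g(T)|\ge cj/\sigma\quad\text{if }0\le j\le\sigma\text{ and }T,T+j\in V'(\mathcal I).\tag{A.7}$$

*A private output cannot follow it.* Let $x$ and $x'$ be the protected and unprotected totals, with marginal mass function $p(x,x')$. Put $\nu=\delta Ns$ and $j=1\vee\lfloor t\wedge c\sqrt\nu\rfloor$, and define
$$\chi(x,x')=\min\Big\{1,\frac{p(x+j,x')}{p(x,x')}\Big\}\,1\{x+x',\ x+x'+j\in V'(\mathcal I)\}.$$
Given $\eta$, the binomial law of $x$ is unimodal. So it overlaps its shift by $j$ in mass at least $1-j\max_xp_\eta(x)\ge c(1\wedge\nu)$.

For $\eta$ in the middle half of $\mathcal I$, the indicator equals one unless $x$ or $x'$ deviates from its mean by $c\sigma^2$. Given $\eta$, these events are independent, with probabilities at most $C\nu/\sigma^4=o(1\wedge\nu)$ and $1/2$. Hence $\mathbb E\chi\ge c(1\wedge\nu)$, and $j^2\mathbb E\chi/\sigma^2\ge c\gamma$.

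Let $q\ge0$ be any function of the group that changes by a factor of at most $e^{C/t}$ when a protected entry is flipped. Put $\bar q(x,x')=\mathbb E(q\mid x,x')$. Switching on $j$ random protected zeros shows that $\bar q(x+j,x')\ge e^{-C}\bar q(x,x')$. Pair the terms at $x$ and $x+j$, and use (A.7). For every complex $a$, this gives
$$\mathbb E\{q|a-\hat g|^2\}\ge c_1(j^2/\sigma^2)\,\mathbb E(q\chi).$$

Define $\psi=\mathbb E(|g-\hat g|^2\mid T)+c_1j^2\chi/\sigma^2$. It is bounded, it does not depend on $q$ or $a$, and $\mathbb E\psi\ge r+c\gamma$. We have shown that $\mathbb E\{q(|a-g|^2-\psi)\}\ge0$. Taylor's formula then gives, for $|a|\le1$,
$$\mathbb E\big\{q\,e^{-2w(|a-g|^2-\psi)}\big\}\le e^{Cw^2}\,\mathbb Eq.\tag{A.8}$$

*Taking products.* Fix an output $y$, and apply (A.8) to $q(A)=\Pr(Y=y\mid A)$, one group at a time. Averaging over one group preserves the privacy inequalities in the others. Summing over $y$ gives
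$$\mathbb E\exp\Big\{-2\sum_kw_k\big(|a_k(Y)-g_k|^2-\psi_k\big)\Big\}\le\exp\Big(C\sum_kw_k^2\Big).$$
The $\psi_k$ are independent, so Hoeffding's lemma bounds $\mathbb E\exp\{-2\sum w_k(\psi_k-r_k)\}$ by $\exp(C\sum w_k^2-2c\sum w_k\gamma_k)$. Cauchy–Schwarz combines the two bounds. ∎

For any function $F(\eta,y)$, Cauchy–Schwarz also bounds the Hellinger affinity $1-H^2/2$, averaged over the prior, by
$$\big\{\mathbb Ee^{F(\eta,A)}\ \mathbb Ee^{-F(\eta,Y)}\big\}^{1/2}.\tag{A.9}$$

We choose the protected entries as follows. If $\Delta\ge8/m$, take $t=(m\Delta/2)^{1/2}\ge2$. Then $\delta(t)\ge\Delta/2$, and the pairs counted by $\delta(t)$ have $\epsilon_{ij}\le3/t$. If $\Delta<8/m$ and Assumption 2 holds, take $t=1$ and protect all pairs. In both cases, the protected fraction and $t^2/m$ are at least $\Delta/8$. The same rule applies to row $i$, with $(\Delta_i,D)$ in place of $(\Delta,m)$.

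**Proof of Theorem 2, parts 2 and 3.** Take $B^{(l)}_{ab}=s1\{a\ne b\}$. Let community 1 consist of the even nodes, with $d_i\in[1/2,1]$. Divide the odd nodes evenly among the other communities, with $d_j=1$. The rows of the even nodes are then disjoint groups with $\sigma^2=D$.

The protected partners of $i$ form an initial segment of $[n]\setminus\{i\}$, and at least half of them are odd. So $\gamma_i\ge c\Delta_i$. In (A.9), take $F=\sum_iw_i(|\hat g_i(y)-g_i|^2-r_i)$, with $w_i$ a small multiple of $\gamma_i$. By Lemma 6, some parameter has affinity at most $\exp(-c\sum_{i\ {\rm even}}\Delta_i^2)$.

Exchanging the roles of odd and even nodes, and using only row 1, gives the bound $\exp(-c\Delta_1^2)$. By monotonicity, $\Phi^2\le\Delta_1^2+2\sum_{i\ {\rm even}}\Delta_i^2$. So one of the two affinities is at most $e^{-c\Phi^2}$.

Without Assumption 2, omit the rows with $\Delta_i<8/D$. This loses at most $64n/D^2\le\Phi^2/4$. Part 2 follows, and parts 1 and 2 imply part 3. ∎

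**Proof of Theorem 1, parts 2 and 3.** Take $\pi_a\propto K+a$. Let $B^{(l)}_{aa}\in[s/2,s]$, and $B^{(l)}_{ab}\in[s/8,s/4]$ for $a\ne b$. Condition on $z$ with all community sizes at least $\kappa n$. The blocks $(a,b,l)$ with $a\le b$ are then groups with $\sigma^2=m$. Some block contains a constant share of the protected pairs, so $\sum_k\gamma_k\ge cL\Delta$.

The Bayes risks now depend on $z$, through the block sizes. For the risk $r(N)$ from $N$ entries of mean $p$,
$$0\le r(N)-r(N+1)=\mathbb E\frac{|\mathrm{Cov}(g,p\mid T)|^2}{\bar p(1-\bar p)}\le\frac Cs\,\mathbb E\,\mathrm{Var}(p\mid T)\le\frac CN,$$
where $\bar p=\mathbb E(p\mid T)$. Truncate the block sizes below at $\kappa^2n^2/4$. One membership then changes $R(z)=\sum_kr_k$ by at most $CL/n$. The bounded differences inequality and $L\le n$ give $\mathbb Ee^{\pm w(R-\mathbb ER)}\le e^{CLw^2}$.

Compute $a_k(y)$ as the posterior mean based on the memberships $z(y)$, with the communities named in order of size. By Lemma 2, $a_k(A)=\hat g_k$ for all $k$, except with probability $2n^{-10}$. Take
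$$F=w\Big\{\sum_k|a_k(y)-g_k|^2-\mathbb ER\Big\},$$
with $w$ a small multiple of $\Delta$. Discarding an event of probability $\varepsilon$ from either law changes the affinity by at most $\sqrt\varepsilon$. By Lemma 6 and (A.9), some parameter therefore has affinity at most
$$e^{-cL\Delta^2}+Cn^{-5}.$$
Since $L\Delta^2\ge n^{-4}$, part 2 follows. If $\Delta<8/m$, then $\sqrt L\,\Delta\le8n^{-1/2}$, so the equivalence in part 3 needs no assumption on $f$. Finally, $1-\mathrm{TV}$ is at most the affinity, which gives the last claim. ∎
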